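# Distributionally Robust Learning for Average-Reward Offline RL: A Sharp Threshold for Transient Data Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

In average-reward offline reinforcement learning (RL), data that cover the stationary distribution of a target policy are not enough. The learner also needs some number $k$ of samples of the target action in every state, so that it can recover after leaving the well-covered region. The best known bounds place the required $k$ between $T$ and $T^2$, up to logarithms, where $T$ is the hitting radius of the target policy. We close this gap using distributionally robust Q-iteration with count-dependent uncertainty sets. With $S$ states and failure probability $\delta$, the threshold is $(1+o(1))\,T\log(S/\delta)$ as $S$ and $T$ grow, provided the number of actions is polynomial in $S/\delta$. Above the threshold, our algorithm attains the optimal rate in the bias span, up to a logarithm. Below it, there are instances on which no algorithm benefits from the additional stationary data. We also show that, at the cost of a constant factor, the hitting radius can be replaced by the mixing time of the target policy. The algorithm knows none of these quantities.

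## 1 Introduction

An offline RL algorithm must choose a policy from a fixed dataset, which may cover the state-action space unevenly. For discounted problems, pessimistic algorithms compete with any policy whose occupancy measure is covered, and they do so at the minimax rate (Rashidinejad et al., 2021; Li et al., 2024).

The average-reward criterion adds a difficulty. A transition too rare to appear in the data will eventually occur, and a policy that cannot recover from it may lose all of its long-run reward. Zurek, Zamir and Chen (2025) formalized this through the condition
$$N(s,\pi(s))\ \ge\ m\,\mu(s)+k\qquad\text{for every state } s. \tag{1}$$
Here $N(s,a)$ counts samples, $\pi$ is the target policy and $\mu$ is its stationary distribution. The parameter $m$ is the effective size of the dataset, and $k$ is the *transient coverage*. Let $H$ be the bias span of $\pi$. Let $T$ be its hitting radius, the worst-case expected time it needs to reach a best-chosen state. They proved that $k=\widetilde O(T^2)$ suffices for suboptimality $\widetilde O(\sqrt{SH/m})$, and that $k=\frac T6\log(1/\delta)$ does not. As they point out, this leaves a gap of a factor $T$.

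### 1.1 Motivation: Why Robust Bellman Operators for Average Reward?

Average-reward algorithms work with very long effective horizons. A pessimistic backup must therefore commute with adding a constant to the value function, and it must also be monotone. Standard reward penalties do not have both properties, and Zurek et al. (2025) introduce quantile clipping to obtain them.

Panaganti, Xu, Kalathil and Ghavamzadeh (2023) proposed another source of pessimism for discounted offline RL. Their Distributionally Robust Q-Iteration (DRQI) takes the worst transition law in an uncertainty set whose radius shrinks with $N(s,a)$. This backup is a minimum of expectations, so it has both properties automatically. Moreover, the worst case is itself a Markov chain, and one can ask how long that chain takes to recover. This leads to our question:

> *How much transient coverage does average-reward offline RL require, and can a distributionally robust algorithm succeed with that amount?*

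We determine the required amount, including its leading constant, and show that a variant of DRQI attains it.

| Result | Transient coverage $k$ | Suboptimality |
|---|---|---|
| Zurek et al. (2025, Th. 3.2) | $\gtrsim T^2\log(SAN/\delta)$ | $\lesssim\sqrt{SH\log(SAN/\delta)/m}$ |
| Zurek et al. (2025, Th. 3.3), lower bound | $\frac T6\log(1/\delta)$ | $>1/2$ |
| This work, Th. 1(i) | any $k\ge1$ | $\lesssim\sqrt{H\alpha/k}$ |
| This work, Th. 1(ii) | $\ge80\,\tau\alpha$ | $\lesssim\sqrt{SH\alpha/(m+kS)}$ |
| This work, Th. 2 | $\ge T\log(5S/\delta)+\eta T\alpha$ | $\lesssim_\eta\sqrt{SH\alpha/(m+kS)}$ |
| This work, Th. 3, lower bound | $n\le(1-3\eta)T\log\frac{S}{12\delta}$ | $\gtrsim\eta\min\{1,\sqrt{H/n}\}$ |

**Table 1.** Guarantees under (1), with $A$ actions and $N$ samples in total. Here $\alpha=\log(5SA/\delta)$, $n=k+\lceil4m/A\rceil$, and $\eta>0$ is an arbitrarily small constant. The parameter $\tau\le\min\{T,2t_{\rm mix}\}$ is defined in Section 2.

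### 1.2 Comparisons and Contributions

Ozdaglar et al. (2024) and Gabbianelli et al. (2024) give average-reward offline guarantees that involve mixing times or bias spans of all policies. The closest work is Zurek et al. (2025), whose bounds depend on the target policy alone. We adopt their model and their choice of discount factor.

**Our Contributions:**

(i) We prove that transient coverage $k=O(\tau\alpha)$ suffices for the optimal rate (Theorem 1). Since $\tau\le T$, this improves $T^2$ to $T$. The saving can be much larger. If $\mu$ is uniform and the target chain mixes in constant time, then $T\ge S-1$ while $\tau=O(1)$.

(ii) We prove that $k$ slightly above $T\log(S/\delta)$ already suffices for the same rate (Theorem 2).

(iii) We prove a lower bound with the same leading constant, for every $H\in[1,T]$ (Theorem 3). In particular, a small bias span does not lower the threshold. Below the threshold the minimax error is $\min\{1,\sqrt{H/k}\}$, up to a logarithm, when there are sufficiently many actions.

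**Relation to earlier techniques:** The algorithmic idea is from Panaganti et al. (2023). Their sets contain the true model with high probability, which puts a factor $S$ in the radius. Our sets are smaller and need not contain it. The idea of using such sets appears in Petrik and Russel (2019) and, for discounted offline RL, in Wang, Xiong and Zou (2024). The likelihood sets we use were studied by Nilim and El Ghaoui (2005) and Filippi et al. (2010), and we calibrate them with an inequality of Ming et al. (2026).

Our decoupling lemma is a variant of the leave-one-out method (Agarwal et al., 2020; Li et al., 2024) that needs no covering net. Our variance bounds are in the spirit of Azar et al. (2013).

Under uniform sampling, the rate in Theorem 1(i) was obtained up to logarithms by Zurek and Chen (2025), and we do not claim it as new in that setting. The sample complexity of average-reward RL is also the subject of the recent preprint of Zurek and Chen (2026), with which we have not made a detailed comparison.

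## 2 Preliminaries

**Notations:** For a distribution $q$ and a vector $V$, we write $qV$ for the mean and $\mathrm{Var}_q(V)$ for the variance. Let $\mathrm{sp}(V)=\max V-\min V$. Inequalities and functions of vectors are taken entrywise, and scalars are identified with constant vectors.

**Average-Reward MDP:** The MDP has state space $\mathcal S$ of size $S$, $A$ actions, a known reward $r(s,a)\in[0,1]$ and an unknown transition model $P^o$. The gain of a stationary policy $\pi'$ is
$$\rho^{\pi'}(s)=\lim_{j\to\infty} \frac1j\,\mathbb E^{\pi'}_s\sum_{i<j}r(s_i,a_i).$$

**Target Policy:** Fix a deterministic policy $\pi$ that is unichain, meaning that its chain has one recurrent class. It may be periodic and need not be optimal. Nothing is assumed about other policies. Write $P$, $r$, $\mu$ and $\rho=\mu r$ for its transition matrix, reward vector, stationary distribution and gain.

For $f\in\mathbb R^{\mathcal S}$, let $Zf$ be the unique $g$ with $(I-P)g=f-\mu f$ and $\mu g=0$. The bias of $\pi$ is $Zr$. Let $\xi_o=\inf\{i\ge0:s_i=o\}$, and define
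$$H=1\vee\mathrm{sp}(Zr),\qquad \tau=1\vee\max_{f\in[0,1]^{\mathcal S}}\mathrm{sp}(Zf),\qquad T=1\vee\min_o\max_s\mathbb E^\pi_s[\xi_o].$$
Let $t_{\rm mix}$ be the least $j\ge1$ with $\max_s\|P^j(s,\cdot)-\mu\|_1\le\frac12$, possibly infinite. Lemma 3 shows that $H\le\tau\le\min\{T,2t_{\rm mix}\}$.

**Offline RL:** The dataset contains $N(s,a)\ge0$ samples from $P^o_{s,a}$ for each pair. All samples are independent, and their total number is $N\ge2$. The counts are fixed. Data whose pairs are drawn i.i.d. from a behavior distribution are covered by conditioning on the counts. We measure the output $\widehat\pi$ from its worst initial state:
$$\mathrm{SubOpt}(\widehat\pi)=\rho-\min_s\rho^{\widehat\pi}(s).$$

Fix $\delta\in(0,1)$ and let $\alpha=\log(5SA/\delta)$. When (1) holds with $m\ge0$ and $k\ge1$, concavity of $x\mapsto x/(mx+k)$ gives
$$\theta:=\alpha\sum_s\frac{\mu(s)}{N(s,\pi(s))}\ \le\ \frac{S\alpha}{m+kS}. \tag{2}$$

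## 3 Average-Reward DRQI (AR-DRQI) Algorithm

This section describes the algorithm and gives its guarantee under linear transient coverage.

Let $\widehat P^o_{s,a}$ be the empirical next-state distribution. We use the rectangular uncertainty set with components
$$\widehat{\mathcal P}_{s,a}=\Big\{q\in\Delta(\mathcal S):\ D_{\rm KL}(\widehat P^o_{s,a}\,\|\,q)\le\frac{\alpha}{N(s,a)}\Big\},$$
and $\widehat{\mathcal P}_{s,a}=\Delta(\mathcal S)$ if $N(s,a)=0$. The empirical law is the first argument of the divergence. Consequently the adversary can introduce a transition that was never observed, but cannot delete one that was.

Define $\sigma_{s,a}(V)=\min_{q\in\widehat{\mathcal P}_{s,a}}qV$. Evaluating it reduces to a one-dimensional convex problem (Nilim and El Ghaoui, 2005; Filippi et al., 2010), which we assume is solved exactly.

**Algorithm 1: AR-DRQI**

1. **Input:** the dataset and the confidence level $\delta$.
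2. Set $\gamma=1-1/N$, $K=\lceil2N\log N\rceil$ and $Q_0\equiv0$.
3. For $j=0,\dots,K-1$, compute $Q_{j+1}(s,a)=r(s,a)+\gamma\,\sigma_{s,a}\big(\max_{a'}Q_j(\cdot,a')\big)$.
4. **Output:** $\widehat\pi(s)\in\arg\max_aQ_K(s,a)$.

**Theorem 1.** *Let $\widehat\pi$ be the AR-DRQI policy, and let (1) hold with $k\ge1$. Each of the following holds with probability at least $1-\delta$.*

*(i) $\mathrm{SubOpt}(\widehat\pi)\le15\sqrt{H\alpha/k}$.*

*(ii) If $k\ge80\,\tau\alpha$, then*
$$\mathrm{SubOpt}(\widehat\pi)\le130\sqrt{H\theta}\le130\sqrt{\frac{SH\alpha}{m+kS}}.$$

*Proof Sketch.* Let $\widehat V$ be the optimal robust value. We first need $\sigma_{s,a}(\widehat V)\le P^o_{s,a}\widehat V$, although $\widehat V$ depends on the data. Replace the uncertainty set at $(s,a)$ by the true transition law. The new robust value is independent of the samples at $(s,a)$. By monotonicity, if the inequality fails for $\widehat V$, then it also fails for this new value. So one scalar confidence bound per pair suffices.

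It then remains to lower bound $\widehat V$, and any subsolution of the robust Bellman equation does so. The bias alone is a subsolution only at the cost of the largest statistical error over all states. We subtract from it a solution $g$ of a Poisson equation, which replaces that largest error by its stationary average.

The correction $g$ creates statistical error of its own. Bounding that error by the span of $g$ would require $k\gtrsim\tau^2\alpha$. We instead subtract a concave quadratic function of $g$. Its curvature cancels the variance of $g$ in each state, and $k\gtrsim\tau\alpha$ is enough. The full proof is in Appendix B. ∎

## 4 The Sharp Threshold for Transient Coverage

We now identify the leading constant in the required coverage. The algorithm is unchanged, and $\eta$ appears only in the analysis.

**Theorem 2.** *Let $\eta\in(0,1]$, and let (1) hold with*
$$k\ \ge\ T\log(5S/\delta)+\eta T\alpha .$$
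*Then, with probability at least $1-\delta$, the AR-DRQI policy satisfies $\mathrm{SubOpt}(\widehat\pi)\le C_\eta\sqrt{H\theta}$, where $C_\eta=350\,(8/\eta)^{2+2/\eta}$.*

*Proof Sketch.* Let $t(s)$ be the expected time for $\pi$ to reach the best state $o$. From $s\ne o$, the nonnegative variable $1-(t(s)-t(s'))/T$ has mean $1-1/T$. A product of $k$ independent copies has mean at most $e^{-k/T}$, which is the source of the constant one. We use a slight modification of this product to show that $\pi$ reaches $o$ in expected time $O_\eta(T)$ under *every* model in the uncertainty set. This controls the difference between the robust value and the true bias, and a variance argument finishes the proof. ∎

The next result shows that the constant one cannot be lowered.

**Theorem 3.** *Let $\eta\in(0,\frac14]$, $\delta\in(0,\frac1{12}]$, $T\ge1/\eta$ and $H\in[1,T]$. Let $S\ge3$ be odd and $A\ge\max\{S,8\}$. Suppose that $m\ge1$ and the integer $k\ge0$ satisfy*
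$$n:=k+\lceil4m/A\rceil\ \le\ (1-3\eta)\,T\log\frac S{12\delta}.$$
*There is a family of communicating MDPs with $S$ states, $A$ actions, and common rewards and counts, with two properties.*

*(a) Each member has a deterministic, unichain, gain-optimal policy that satisfies (1), has bias span at most $H$, and has hitting radius at most $T$.*

*(b) For every algorithm that outputs a stationary, possibly randomized, policy, there is a member on which, with probability greater than $\delta$,*
$$\mathrm{SubOpt}(\widehat\pi)\ \ge\ \frac\eta{96}\min\Big\{1,\sqrt{H/n}\Big\}.$$

Both proofs are in Appendix C. To see the transition, fix $\eta<1/4$ and $\delta\le1/12$. Take $T\ge1/\eta$, $A=S^2$ and $m=TS^2$, with $S$ large and odd.

- If $k\le(1-4\eta)T\log S$, every algorithm has worst-case error $\Omega_\eta\big(\sqrt{H/(T\log S)}\big)$.
- If $k\ge(1+4\eta)T\log S$, AR-DRQI has error $O_\eta\big(\sqrt{H\log S/(TS)}\big)$.

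Thus the minimax error falls by a factor of order at least $\sqrt S/\log S$ across a window of arbitrarily small relative width.

The rates on both sides are tight up to $\sqrt\alpha$ and constants depending on $\eta$. Below the threshold, Theorem 3 matches Theorem 1(i) whenever $A\gtrsim m/k$. Above it, we use Zurek et al. (2025, Th. 3.4). For $S$ and $H$ larger than absolute constants and $m'\ge\max\{HS,kS\}$, they construct instances with hitting radius at most $H$ that satisfy (1) with $(m',k)$. Every algorithm has error $\Omega(\sqrt{SH/m'})$ on one of these with probability at least $1/64$. Taking $m'=m+kS$ matches Theorem 2 for $\delta<1/64$.

## 5 Conclusion

Robust Q-iteration with likelihood uncertainty sets needs only linear transient coverage, and it attains the threshold $T\log(S/\delta)$ with the correct leading constant.

Some questions remain. Our upper and lower thresholds agree when $\log A=O(\log(S/\delta))$, and we do not know whether the term $\eta T\log A$ is needed for larger action sets. Our lower bound, like that of Zurek et al. (2025), lets the number of actions grow with $m$. We have not optimized $C_\eta$. Finally, the decoupling argument uses independence across state-action pairs, so data from a single trajectory need further work.

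---

# Supplementary Materials

## A Useful Technical Results

**Lemma 1** (Ming et al., 2026, Corollary 4.5). *Let $X_1,\dots,X_n$ be i.i.d. in $[0,1]$ with mean $x$ and empirical law $\widehat F$. Let $\mathcal K$ be the infimum of $D_{\rm KL}(\widehat F\|F)$ over laws $F$ on $[0,1]$ with mean at most $x$. Then $\mathbb P(n\mathcal K\ge\alpha)\le e^{-\alpha}$.*

*Proof.* We recall their short argument. The cases $x\in\{0,1\}$ are trivial, so let $E_i=X_i/x$. By the duality of Honda and Takemura (2010),
$$e^{n\mathcal K}=\max_{\lambda\in[0,1]}\prod_i(1-\lambda+\lambda E_i).$$
Let $B_j$ be the average of $\prod_{l\in J}E_l$ over sets $J$ of size $j$, with $B_0=1$. The product above is a convex combination of the $B_j$, so $e^{n\mathcal K}\le\max_jB_j$.

The increment $B_{j+1}-B_j$ is an average of terms $(E_i-1)\prod_{l\in J}E_l$ with $i\notin J$. The indicator $I_j$ of the event $\{\max_{l\le j}B_l<e^\alpha\}$ is nonincreasing in each $E_i$. Chebyshev's association inequality, applied conditionally on the other variables, gives $\mathbb E[(B_{j+1}-B_j)I_j]\le0$. Hence the sequence stopped on reaching $e^\alpha$ has mean at most one, and Markov's inequality applies. ∎

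For a pair with $N(s,a)\ge1$, define
$$\beta_{s,a}=\frac{\alpha}{N(s,a)},\qquad b_{s,a}(V)=4\sqrt{\beta_{s,a}\mathrm{Var}_{P^o_{s,a}}(V)}+4\beta_{s,a}\,\mathrm{sp}(V).$$
The map $b_{s,a}$ is a seminorm. It also satisfies $b_{s,a}(\varphi(V))\le L\,b_{s,a}(V)$ whenever $\varphi$ is $L$-Lipschitz on the range of $V$.

**Lemma 2.** *Fix a pair with $n=N(s,a)\ge1$. Write $p=P^o_{s,a}$ and $\widehat p=\widehat P^o_{s,a}$, and drop the other subscripts.*

*(a) For all $q\in\widehat{\mathcal P}$ and all $f\in\mathbb R^{\mathcal S}$, we have $\log q(e^f)\ge\widehat pf-\beta$.*

*(b) For fixed $V$, $\mathbb P(\sigma(V)>pV)\le e^{-\alpha}$.*

*(c) For fixed $V$, $\mathbb P(\sigma(V)<pV-b(V))\le e^{-\alpha}$.*

*Proof.* Part (a) is the Donsker–Varadhan inequality. Parts (b) and (c) are trivial for constant $V$, so assume $\mathrm{sp}(V)>0$.

(b) Rescale $V$ to have minimum $0$ and maximum $1$, and apply Lemma 1 to its sampled values. With probability at least $1-e^{-\alpha}$, some law $F$ on $[0,1]$ has mean at most $pV$ and $D_{\rm KL}(\widehat F\|F)<\beta$. For each observed value $v$, divide the mass $F(\{v\})$ among the states with $V=v$ in proportion to $\widehat p$. Put the remaining mass on a minimizer of $V$. The resulting $q$ satisfies $qV\le pV$ and $D_{\rm KL}(\widehat p\|q)\le D_{\rm KL}(\widehat F\|F)$.

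(c) Let $Y=V-pV$, $v=\mathrm{Var}_p(V)$, $\lambda=\min\{\sqrt{\beta/v},\,1/(2\,\mathrm{sp}(V))\}$ and $f=\log(1+\lambda Y)$. Since $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-\frac12$, we have $\mathbb E\,e^{-n\widehat pf}\le e^{2n\lambda^2v}$. So $\widehat pf\ge-\beta-2\lambda^2v$ with probability at least $1-e^{-\alpha}$. On this event, part (a) gives, for all $q\in\widehat{\mathcal P}$,
$$\lambda\,qY\ \ge\ \log(1+\lambda\,qY)\ \ge\ -2\beta-2\lambda^2v .$$
Finally, $2\beta/\lambda+2\lambda v\le b(V)$. ∎

In the next lemma, $\mathrm{Var}(v)$ denotes the vector $P(v^2)-(Pv)^2$.

**Lemma 3.**

*(a) Let $R$ be a stochastic matrix under which $o$ is reached in expected time at most $L$ from every state. If $(I-R)v\le\varepsilon$ for a scalar $\varepsilon\ge0$, then $v-v(o)\le\varepsilon L$.*

*(b) $H\le\tau\le\min\{T,2t_{\rm mix}\}$.*

*(c) For every $v$, we have $\mu\mathrm{Var}(v)\le2\,\mathrm{sp}(v)\,\mu(v-Pv)_+$.*

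*Proof.* (a) By optional stopping, $v(s)-v(o)=\mathbb E_s\sum_{i<\xi_o}((I-R)v)(s_i)$.

(b) The first inequality holds by definition. For $f\in[0,1]^{\mathcal S}$ we have $-\mu f\le(I-P)Zf\le1-\mu f$. Applying (a) to $\pm Zf$ gives $\mathrm{sp}(Zf)\le T$. If $t_{\rm mix}<\infty$, then $P^{t_{\rm mix}}$ contracts spans by a factor $\frac12$. Hence $\mathrm{sp}(Zf)\le\sum_{j\ge0}\mathrm{sp}(P^jf)\le2t_{\rm mix}$.

(c) Shift $v$ to have minimum zero. By stationarity, $\mu\mathrm{Var}(v)=\mu[(v-Pv)(v+Pv)]$, and $0\le v+Pv\le2\,\mathrm{sp}(v)$. ∎

## B Proofs of AR-DRQI

A map $\psi:\mathbb R^{\mathcal S}\to\mathbb R$ is called *topical* if it is monotone and $\psi(V+c)=\psi(V)+c$ for all scalars $c$. Such a map is 1-Lipschitz in the supremum norm. Every $\sigma_{s,a}$ is topical, so
$$(\mathcal TV)(s)=\max_a\{r(s,a)+\gamma\sigma_{s,a}(V)\}$$
is a monotone contraction. Let $\widehat V$ be its fixed point. Let $U$ be the fixed point when only the action $\pi(s)$ is allowed in each state $s$. Then $0\le U\le\widehat V\le N$.

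We repeatedly use the comparison principle for monotone contractions. If $\mathcal TV\ge V$, then the fixed point is at least $V$, and likewise with the inequalities reversed.

We first remove the dependence of the fixed point on the samples at one pair.

**Lemma 4 (Decoupling).** *Fix $(s,a)$. For topical $\psi$, let $\mathcal T_\psi$ be $\mathcal T$ with $\sigma_{s,a}$ replaced by $\psi$, and let $V_\psi$ be its fixed point. For any topical $\psi$ and $\chi$,*
$$\psi(V_\psi)>\chi(V_\psi)\quad\Longrightarrow\quad\psi(V_\chi)>\chi(V_\chi).$$
*The same holds with $<$ in place of $>$ on both sides.*

*Proof.* The hypothesis gives $\mathcal T_\chi V_\psi\le V_\psi$, so $V_\chi\le V_\psi$. If the conclusion failed, then $\mathcal T_\psi V_\chi\le V_\chi$, so $V_\psi\le V_\chi$. The two fixed points would then be equal, and the conclusion would coincide with the hypothesis. This is a contradiction. Reversing all inequalities proves the second statement. ∎

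**Proposition 1.** *For each pair with $N(s,a)\ge1$, each of the events*
$$\big\{\sigma_{s,a}(\widehat V)>P^o_{s,a}\widehat V\big\},\qquad\big\{\sigma_{s,a}(\widehat V)<P^o_{s,a}\widehat V-b_{s,a}(\widehat V)\big\}$$
*has probability at most $e^{-\alpha}$. The same holds for $U$ at the pairs $(s,\pi(s))$.*

*Proof.* Take $\psi=\sigma_{s,a}$, so that $V_\psi=\widehat V$. If $\chi$ is deterministic, then $V_\chi$ is independent of the samples at $(s,a)$. For the first event, take $\chi(V)=P^o_{s,a}V$. Apply Lemma 4, and then Lemma 2(b) conditionally on the other samples.

For the second event, take the quantile
$$\chi(V)=\sup\{x:\ \mathbb P(\sigma_{s,a}(V)<x)\le e^{-\alpha}\}.$$
This map is deterministic. It is topical because every realization of $\sigma_{s,a}$ is topical. By left continuity in $x$, $\mathbb P(\sigma_{s,a}(V)<\chi(V))\le e^{-\alpha}$ for each fixed $V$. By Lemma 2(c), $\chi(V)\ge P^o_{s,a}V-b_{s,a}(V)$ for all $V$.

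The second event therefore implies $\sigma_{s,a}(\widehat V)<\chi(\widehat V)$. By Lemma 4, this implies $\sigma_{s,a}(V_\chi)<\chi(V_\chi)$, which has probability at most $e^{-\alpha}$.

For $U$, apply the same argument to the MDP restricted to the actions of $\pi$. ∎

The robust value now gives a lower bound on the gain of the output policy.

**Proposition 2.** *With probability at least $1-\delta/5$,*
$$\mathrm{SubOpt}(\widehat\pi)\le\rho-(1-\gamma)\min U+1/N.$$

*Proof.* By Proposition 1, $\sigma_{s,a}(\widehat V)\le P^o_{s,a}\widehat V$ holds at all sampled pairs with probability at least $1-\delta/5$. At unsampled pairs it always holds.

Let $\widehat Q(s,a)=r(s,a)+\gamma\sigma_{s,a}(\widehat V)$. Monotonicity and contraction give $0\le\widehat Q-Q_K\le\gamma^KN\le1/N$. Since $\widehat\pi$ is greedy for $Q_K$,
$$r(s,\widehat\pi(s))+\gamma P^o_{s,\widehat\pi(s)}\widehat V\ \ge\ \widehat Q(s,\widehat\pi(s))\ \ge\ \widehat V(s)-1/N .$$
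Multiplying by the Cesàro limit of the powers of the transition matrix of $\widehat\pi$ gives $\rho^{\widehat\pi}\ge(1-\gamma)\min\widehat V-1/N$. Now use $\widehat V\ge U$. ∎

For the rest of the upper-bound proofs, assume (1) with $k\ge1$. Let $\beta$, $b(V)$ and $\sigma(V)$ denote the vectors whose $s$-th entries are taken at $(s,\pi(s))$. Let $h$ be the bias shifted to have minimum zero, so that $h\in[0,H]^{\mathcal S}$ and $r+Ph=h+\rho$. Set
$$\bar\beta=\alpha/k,\qquad\omega=\sqrt{\bar\beta H},\qquad\zeta=\sqrt{\bar\beta/H}.$$
Then $\beta\le\bar\beta$ and $1/N\le\theta=\mu\beta\le\bar\beta$. By Cauchy–Schwarz,
$$\mu b(v)\le4\sqrt{\theta\,\mu\mathrm{Var}(v)}+4\theta\,\mathrm{sp}(v). \tag{3}$$
Since $\mu(r-\rho)_+=\frac12\mu|r-\rho|\le\frac12$, Lemma 3(c) gives $\mu\mathrm{Var}(h)\le H$. Hence
$$\mu b(h)\le4\sqrt{H\theta}+4H\theta. \tag{4}$$

**Proposition 3.** *Let $W$ be a deterministic vector with $r+PW-b(W)\ge W+\rho-\varepsilon$. With probability at least $1-\delta/5$,*
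$$r+\sigma(W)\ge W+\rho-\varepsilon\qquad\text{and}\qquad(1-\gamma)U\ge\rho-\varepsilon-\mathrm{sp}(W)/N .$$

*Proof.* The first inequality follows from Lemma 2(c) and a union bound over states. For the second, shift $W$ to have maximum zero, so that $\gamma\sigma(W)\ge\sigma(W)$. Then $V=W+N(\rho-\varepsilon)$ satisfies $r+\gamma\sigma(V)\ge V$. Therefore $U\ge V$. ∎

Our first subsolution is a quadratic function of the bias.

**Lemma 5.** *Suppose $\omega\le\frac14$, and let $W_0=h+2\zeta h^2$. Then $\mathrm{sp}(W_0)\le2H$, and*
$$b(h)\le\zeta(P-I)(h^2)+7\omega, \tag{5}$$
$$r+PW_0-b(W_0)\ge W_0+\rho-14\omega. \tag{6}$$

*Proof.* Since $|h-Ph|=|r-\rho|\le1$,
$$\mathrm{Var}(h)=(P-I)(h^2)+(h-Ph)(h+Ph)\le(P-I)(h^2)+2H .$$
By the AM–GM inequality,
$$b(h)\le\zeta\mathrm{Var}(h)+4\bar\beta/\zeta+4\bar\beta H\le\zeta(P-I)(h^2)+2\omega+4\omega+4\omega^2,$$
which gives (5).

On $[0,H]$, the map $x\mapsto x+2\zeta x^2$ has Lipschitz constant $1+4\omega\le2$. So $\mathrm{sp}(W_0)\le2H$ and $b(W_0)\le2b(h)$. Finally, $r+PW_0-W_0=\rho+2\zeta(P-I)(h^2)$, so (6) follows from (5). ∎

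**Proof of Theorem 1(i).** If $\omega>\frac14$, the claimed bound $15\omega$ exceeds one. Otherwise, Propositions 2 and 3, together with (6), give
$$\mathrm{SubOpt}(\widehat\pi)\le14\omega+(2H+1)/N\le14\omega+3\omega^2\le15\omega. \qquad∎$$

**Proof of Theorem 1(ii).** Here $\tau\bar\beta\le1/80$. Since $H\le\tau$, we have $\omega\le1/8$.

*Step 1: a bound on $g_0=Zb(h)$.* For each $j\ge0$,
$$g_0=\sum_{i<j}P^ib(h)-j\,\mu b(h)+P^jg_0 . \tag{7}$$
Let $J=\lceil4\tau\rceil$. For $j<J$, telescoping (5) shows that the sum in (7) lies between $0$ and $\zeta H^2+7j\omega\le29\tau\omega$. Also,
$$\frac1J\sum_{j<J}P^jg_0=\mu g_0+\frac1J(I-P^J)Zg_0,$$
and this vector has span at most $2\tau\,\mathrm{sp}(g_0)/J\le\mathrm{sp}(g_0)/2$. Averaging (7) over $j<J$ therefore gives $\mathrm{sp}(g_0)\le58\tau\omega$.

*Step 2: the subsolution.* Set
$$G=232\,\tau\omega,\qquad f=2b(h)+40G\beta\ \ge0 .$$
By Step 1, $\mathrm{sp}(Zf)\le G/2+40G\tau\bar\beta\le G$. Let $g$ be $Zf$ shifted to take values in $[0,G]$, and define
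$$\varphi(x)=x-\frac{x^2}{4G},\qquad W=h-\varphi(g).$$
On $[0,G]$ we have $\varphi'\in[\frac12,1]$ and
$$\varphi(x)-\varphi(y)=\varphi'(x)(x-y)+\frac{(x-y)^2}{4G}.$$
Put $x=g(s)$ and average over $y=g(s')$ with $s'\sim P(s,\cdot)$. This gives
$$(I-P)\varphi(g)\ \ge\ \varphi'(g)(f-\mu f)+\frac{\mathrm{Var}(g)}{4G}\ \ge\ \frac f2-\mu f+\frac{\mathrm{Var}(g)}{4G}.$$
On the other hand, $\varphi$ is 1-Lipschitz on $[0,G]$, so the AM–GM inequality gives
$$b(W)\le b(h)+b(g)\le b(h)+\frac{\mathrm{Var}(g)}{4G}+16G\beta+4G\beta=\frac f2+\frac{\mathrm{Var}(g)}{4G}.$$
Subtracting the last two displays, we obtain
$$r+PW-b(W)-W=\rho+(I-P)\varphi(g)-b(W)\ \ge\ \rho-\mu f .$$

*Step 3: the error.* The vector $W$ is deterministic and has span at most $H+G$. Propositions 2 and 3, together with (4), give
$$\mathrm{SubOpt}(\widehat\pi)\le\mu f+(H+G+1)\theta\le8\sqrt{H\theta}+10H\theta+41G\theta .$$
We have $H\theta\le\omega\sqrt{H\theta}\le\frac18\sqrt{H\theta}$ and $G\theta\le232\,\tau\bar\beta\sqrt{H\theta}\le2.9\sqrt{H\theta}$. The total is at most $130\sqrt{H\theta}$, and (2) completes the proof. ∎

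## C Results and Proofs of the Sharp Threshold

Let $o$ attain the minimum in the definition of $T$. We first show that the target policy returns to $o$ quickly under every model in the uncertainty set.

**Proposition 4.** *Under the hypothesis of Theorem 2, the following holds with probability at least $1-\delta/5$. Under every stochastic matrix $R$ with rows $R_s\in\widehat{\mathcal P}_{s,\pi(s)}$, the state $o$ is reached from every state in expected time at most $c_\eta T$, where $c_\eta=4(8/\eta)^{1+2/\eta}$.*

*Proof.* Set
$$\ell=\log(5S/\delta),\qquad j=2/\eta,\qquad\kappa=1-\eta/8,\qquad\lambda=(j+1)\log(8/\eta).$$
Let $t(s)=\mathbb E_s^\pi[\xi_o]\in[0,T]$. Fix $s\ne o$, and write $n=N(s,\pi(s))$ and $\widehat p=\widehat P^o_{s,\pi(s)}$. Define
$$Y(s')=\frac{t(s)-t(s')}{T}\in[-1,1],\qquad f=-j\log(1-\kappa Y).$$
The mean of $Y$ under $P(s,\cdot)$ is $1/T$. Hence
$$\mathbb E\,e^{-n\widehat pf/j}=(1-\kappa/T)^n\le e^{-\kappa n/T}.$$
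By Markov's inequality, $\widehat pf\ge j(\kappa/T-\ell/n)$ with probability at least $1-e^{-\ell}$. On this event, Lemma 2(a) and $n\ge T(\ell+\eta\alpha)$ give, for all $q\in\widehat{\mathcal P}_{s,\pi(s)}$,
$$\log q\big[(1-\kappa Y)^{-j}\big]\ \ge\ \frac jT\Big(\kappa-\frac{\ell+\eta\alpha/2}{\ell+\eta\alpha}\Big)\ \ge\ \frac jT\cdot\frac\eta8=\frac1{4T}. \tag{8}$$
The second inequality uses $\ell+\eta\alpha\le2\alpha$.

Next we claim that
$$(1-\kappa y)^{-j}-1\le\frac{j\kappa}\lambda\,(e^{\lambda y}-1)\qquad\text{for }y\in[-1,1]. \tag{9}$$
The function $-(j+1)\log(1-\kappa y)-\lambda y$ is convex and vanishes at $0$ and $1$. It is therefore nonnegative on $[-1,0]$ and nonpositive on $[0,1]$. So the derivative of the left side of (9) is at least that of the right side on $[-1,0]$, and at most that of the right side on $[0,1]$. Both sides vanish at $0$, which proves (9).

Since $j\kappa\le\lambda$, (8) and (9) give $q(e^{\lambda Y})\ge1+1/(4T)$. The function $u=\exp(\lambda(1-t/T))$ takes values in $[1,e^\lambda]$ and satisfies $u(s')=u(s)e^{\lambda Y(s')}$. Hence
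$$qu\ge u(s)+\frac1{4T}.$$
By a union bound, this holds at all $s\neq o$ with probability at least $1-\delta/5$. Optional stopping under $R$ then gives $\mathbb E_s[\xi_o\wedge i]\le4Te^\lambda=c_\eta T$ for every $i$. Letting $i\to\infty$ finishes the proof. ∎

**Proof of Theorem 2.** We work on the intersection of the following events, which has probability at least $1-\delta$:

- the events of Propositions 2 and 4;
- the two inequalities $PU-b(U)\le\sigma(U)\le PU$, each of which holds with probability at least $1-\delta/5$ by Proposition 1;
- if $\omega\le\frac14$, the event of Proposition 3 for $W_0$ and $\varepsilon=14\omega$.

Let $R$ be a matrix whose rows attain the minima in $\sigma(U)$. Then
$$U=r+\gamma RU,\qquad r+\gamma PU-b(U)\le U\le r+\gamma PU. \tag{10}$$
Since $h\ge0$, the vector $V=N\rho+h$ satisfies $r+\gamma PV\le V$. Comparing both $U$ and $V$ with the fixed point of $v\mapsto r+\gamma Pv$ gives $U\le V$. In particular,
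$$(1-\gamma)U\le\rho+H/N. \tag{11}$$
Let $g=h-U$ and $G=\mathrm{sp}(g)$.

*Step 1: $G\le16c_\eta T\omega$.* Suppose first that $\omega>\frac14$. The entries of $(I-R)U=r-(1-\gamma)RU$ lie in $[-1,1]$. By Lemma 3(a) and Proposition 4, $\mathrm{sp}(U)\le2c_\eta T$. Hence $G\le3c_\eta T\le12c_\eta T\omega$.

Now suppose that $\omega\le\frac14$. Proposition 3 gives $(1-\gamma)U\ge\rho-14\omega-2H/N\ge\rho-15\omega$. By (10),
$$(I-P)g\ \ge\ (1-\gamma)PU-\rho\ \ge\ -15\omega .$$
Lemma 3(a), applied to $-g$ under $P$, yields $g-g(o)\ge-15\omega T$.

For the other direction, $RW_0\ge\sigma(W_0)$ and Proposition 3 give $(I-R)W_0\le r-\rho+14\omega$. By (10) and (11),
$$(I-R)(W_0-U)\le14\omega+(1-\gamma)RU-\rho\le15\omega .$$
Apply Lemma 3(a) under $R$, and recall that $g=(W_0-U)-2\zeta h^2$. This gives
$$g-g(o)\le15c_\eta T\omega+2H\omega.$$
Combining the two directions, $G\le(15c_\eta+17)T\omega\le16c_\eta T\omega$.

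*Step 2: the stationary error.* Let $x=\mu b(U)$. By (10) and (11),
$$(I-P)g\le b(U)+(1-\gamma)PU-\rho\le b(U)+H\theta .$$
Lemma 3(c) then gives $\mu\mathrm{Var}(g)\le2G(x+H\theta)$. Using $b(U)\le b(h)+b(g)$, inequality (3) and the AM–GM inequality,
$$x\le\mu b(h)+4\sqrt{2G\theta(x+H\theta)}+4G\theta\le\mu b(h)+\frac{x+H\theta}2+20G\theta .$$
Rearranging and applying (4), we get $x\le8\sqrt{H\theta}+9H\theta+40G\theta$.

*Step 3: conclusion.* Applying $\mu$ to the lower bound in (10) gives $(1-\gamma)\mu U\ge\rho-x$. Since $\mathrm{sp}(U)\le H+G$, Proposition 2 yields
$$\mathrm{SubOpt}(\widehat\pi)\le x+(H+G+1)\theta\le8\sqrt{H\theta}+11H\theta+41G\theta .$$
The hypothesis implies $T\bar\beta\le1/\eta$. Hence $H\theta\le\sqrt{H\theta}/\eta$, and Step 1 gives $G\theta\le16c_\eta\sqrt{H\theta}/\eta$. The total is at most $(700c_\eta/\eta)\sqrt{H\theta}=C_\eta\sqrt{H\theta}$. ∎

We turn to the lower bound. As in Zurek et al. (2025), the hard instances have a rare transition into a region whose exit action is hidden. We use many such regions, and add a second state to each in order to separate $H$ from $T$.

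**Proof of Theorem 3.** Set
$$M=\frac{S-1}2,\qquad H'=\min\{H,\eta T\},\qquad T'=(1-2\eta)T,\qquad w=\frac\eta{H'},$$
$$\Delta=\min\{1,(16nw)^{-1/2}\},\qquad w'=(1-1/T')(1-\Delta)w,\qquad\rho=\frac1{1+w'H'}.$$
Then $H'\ge\max\{1,\eta H\}$, $T'\ge2$, $w\le\frac14$ and $\rho\ge\frac12$.

*Step 1: the instances.* The states are $o$ and $x_i,y_i$ for $i\in[M]$. Under every action, the reward is $\rho$ at $o$, $1$ at $x_i$ and $0$ at $y_i$. An instance is indexed by hidden actions $(a_1,\dots,a_M)\in[A]^M$. The transitions are as follows, with all remaining probability on a self-loop.

- From $o$, every action moves to each $x_i$ with probability $4/(AT')$. These probabilities sum to at most one, since $M\le A/2$ and $T'\ge2$.
- From $y_i$, every action moves to $x_i$ with probability $1/H'$.
- From $x_i$, the action $a_i$ moves to $o$ with probability $1/T'$ and to $y_i$ with probability $w'$.
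- From $x_i$, every other action, called a *decoy*, moves to $y_i$ with probability $w$.

Each instance is communicating. The dataset has $n$ samples of every action at each $x_i$ and $y_i$, and $k+\lceil m\rceil$ samples of every action at $o$.

Let $\pi$ play $a_i$ at $x_i$. Put $h(y_i)=0$ and $h(x_i)=h(o)=\rho H'$. Direct substitution shows that $r(s,a)+P^o_{s,a}h-h(s)$ equals $\rho$ at every pair except the decoys. At the decoys it equals $\rho-\Gamma$, where
$$\Gamma=(w-w')\rho H'\ \ge\ \frac{\eta\Delta}2\ \ge\ \frac\eta8\min\{1,\sqrt{H/n}\}. \tag{12}$$
Thus $\pi$ is gain-optimal, with gain $\rho$ and bias span at most $H$.

Under $\pi$, the expected time to reach $o$ is $T'(1+w'H')$ from $x_i$, and $H'$ more from $y_i$. Both are at most $(1+\eta)(1-2\eta)T+\eta T\le T$. In particular, $\pi$ is unichain. Flow balance gives $\mu(y_i)\le\mu(x_i)=4\mu(o)/A\le4/A$, so (1) holds. This proves (a).

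*Step 2: missing one hidden action is costly.* Let a stationary policy play $a_j$ at $x_j$ with probability $z_j$, and suppose that $z_i\le4/A$ for some $i$. From any initial state its gain is $\rho-\Gamma F$, where $F$ is the long-run frequency of decoys. We show that $F\ge1/12$ from some initial state.

If some $z_j=0$, the chain started at $x_j$ stays in $\{x_j,y_j\}$, and $F=1/(1+\eta)$.

Otherwise the chain is unichain. Its stationary law $\nu$ satisfies
$$z_j\nu(x_j)=4\nu(o)/A,\qquad\nu(y_j)\le\nu(x_j),\qquad F=\sum_j(1-z_j)\nu(x_j).$$
Since $z_i\le4/A\le\frac12$, we get $\nu(o)\le\nu(x_i)\le2F$. It follows that
$$\sum_j\nu(x_j)=F+4M\nu(o)/A\le5F.$$
Summing $\nu$ over all states gives $1\le2F+5F+5F$. In both cases the suboptimality is at least $\Gamma/12$.

*Step 3: some hidden action is missed.* Draw the $a_i$ independently and uniformly. Call $i$ *silent* if none of the $n$ samples at $(x_i,a_i)$ moves to $o$. These events are independent of each other and of the hidden actions. Since $T'-1\ge(1-3\eta)T$, each has probability
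$$(1-1/T')^n\ge e^{-n/(T'-1)}\ge12\delta/S .$$
As $M\ge S/3$, some index is silent with probability at least $1-e^{-4\delta}\ge3\delta$.

Condition on $i$ being the first silent index. Then $a_i$ is still uniform, and the samples at other states are independent of $a_i$ and of the samples at $x_i$. Each sample at $x_i$ is a Bernoulli trial for moving to $y_i$. Its parameter is $(1-\Delta)w$ for the action $a_i$ and $w$ for the decoys.

Compare this with the reference law in which every parameter is $w$. For each value of $a_i$, the KL divergence to the reference law is at most
$$\frac{nw\Delta^2}{1-w}\le2nw\Delta^2\le\frac18 .$$
By Pinsker's inequality, the total variation distance is at most $\frac14$.

Under the reference law the output policy is independent of $a_i$. At most $A/4$ actions can receive probability above $4/A$, so $z_i\le4/A$ with probability at least $\frac34$. Under the true conditional law, this event therefore has probability at least $\frac12$.

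Averaged over the instances, the event in Step 2 thus has probability at least $3\delta/2>\delta$. Some instance attains at least this average, and (12) proves (b). ∎
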